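\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cB}{{\cal B}}\newcommand{\cC}{{\cal C}}\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}\newcommand{\cJ}{{\cal J}}\newcommand{\cR}{{\cal R}}
\newcommand{\HS}{{\rm HS}}

\title{Exact Asymptotic Coverage of Working-Model Confidence Intervals for the Targeted Highly Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for the Highly Adaptive Lasso (HAL) and the Targeted HAL are computed as if the splines selected by the LASSO had been fixed in advance. We determine the asymptotic behaviour of these intervals under undersmoothing, with no assumption on the selected model. For a target function of $d\geq2$ variables and splines of any order $k\geq1$, we prove that the studentized estimator converges to $N(0,\frac{2k+1}{2k+2})$ outside a set of points of vanishing measure. The usual interval is therefore valid but conservative. Shortening it by a factor that depends only on $k$ makes it asymptotically exact, at the dimension-free rate. If the selected model is refitted without penalty, the variance estimator errs in the opposite direction: in every dimension, averaged along the LASSO path, the mean squared error is $\frac{2k+3}{2k+1}$ times the estimated variance. For a univariate dose-response curve, the LASSO estimator is not asymptotically normal.
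\end{abstract}

\section{Introduction}

The Highly Adaptive Lasso (HAL) estimates a function of $d$ variables by an $L_1$-penalized fit over tensor products of $k$-th order splines. Its error is of order $n^{-k^*/(2k^*+1)}$, $k^*=k+1$, up to powers of $\log n$, whatever the dimension \citep{vdl23,fgs21,kfg24}. For inference one keeps the splines with non-zero coefficients, calls their span the working model, and applies the delta method in that model \citep{vdl23,zhang25}. The working model is large and is selected with the outcomes. The purpose of this article is to find out what the resulting interval covers.

We work with the dose-response curve (DRC) $\psi_0(a)=E_0E_0(Y\mid A=a,W)$ of an exposure $A\in[0,1]^d$; ordinary regression is the case without $W$. \citet{rdlv26} proposed the Targeted HAL-MLE (T-HAL-MLE) for such non-pathwise differentiable functions, with multivariate targets as the main motivation. It updates an initial outcome regression by a weighted LASSO over splines in $a$. They recommend influence curve based intervals in the selected working model, either for the LASSO fit $\psi_n$ or for its unpenalized (relaxed) refit $\tilde\psi_n$. Let $\sigma_n^2(a)$ be the corresponding variance estimator. Theorem~\ref{thm:main} shows that, for $d\geq2$ and $k\geq1$,
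\[
\frac{\psi_n(a)-\psi_0(a)}{\sigma_n(a)}\Rightarrow_d N\Big(0,\frac{2k+1}{2k+2}\Big)
\]
for all $a$ outside a set of vanishing measure. For $k=1$, a nominal $95\%$ interval thus has limiting coverage $97.6\%$. Theorem~\ref{thm:relaxed} shows that, for every $d\geq1$ and on average along the LASSO path,
\[
\frac{\mbox{mean squared error of }\tilde\psi_n}{\mbox{mean of }\sigma_n^2}\rightarrow_p\frac{2k+3}{2k+1}.
\]
Selection therefore has a first-order effect on both estimators. Its size depends on neither the dimension nor the data distribution.

The proof rests on two facts. First, the fit to pure noise is almost unchanged when the cube is cut into cells that are fitted separately. This forces a scaling law, which gives the constants. Second, the fit is carried by the frequencies in a hyperbolic cross. For $d\geq2$ such a cross overlaps little with most of its translates, which forces the diagonal of certain random operators to concentrate. Applied to a Stein kernel, this gives normality. Applied to the projection on the working model, it gives the limit of $\sigma_n^2(a)$.

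Earlier normality theorems for HAL compare the selected model with a fixed or independent one, which is assumed to have good uniform approximation properties \citep{vdl23,hou26,rdlv26}. The hypothesis of \citet{rdlv26} is that $J$ splines approximate the whole smoothness class within $J^{-k^*}$, up to logarithms. No linear space can do this: the class contains $2J$ disjoint bumps of $L^2$-norm $cJ^{-k-1/2}$, and a $J$-dimensional space misses at least half of the squared norm of one of them. We therefore analyse the selected model itself. For $d=1$ and $k=0$, \citet{meixide26} prove normality of a principal component variant of HAL, and limit laws for the LASSO fit are given by \citet{lp24} and in \citet{tvd27}. We know of no previous result that identifies the limit of the studentized statistic above from conditions on the data distribution and the tuning alone.

Several of our tools are borrowed. The link between the working model and the derivative of the LASSO fit is due to \citet{zht07} and \citet{tt12}. We use the second-order Stein formula in the manner of \citet{bz21}, and the Stein kernels of \citet{ch09} and \citet{np09}. The description of a fit by localized Gaussian widths follows \citet{ch14}. Cutting and rescaling was used for the univariate taut string by \citet{ls15}. \citet{mh18} related the relaxed fit to differentiation in the penalty. Finally, $(2k+1)/(2k+2)$ is also the limit of $\tr S^2/\tr S$ for a smoothing spline $S$ of order $k^*$ \citep{wahba83}.

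Section~\ref{sec:est} defines the estimators and lists the assumptions. Sections~\ref{sec:wn} and~\ref{sec:clt} prove the scaling law and normality in Gaussian white noise. Section~\ref{sec:red} reduces the T-HAL-MLE and its working model to that setting. Section~\ref{sec:thm} states and proves the main theorems, and Section~\ref{sec:disc} discusses their scope.

\begin{table}[h]
\centering
\caption{Notation.}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\bar Q_0$, $g_0$, $Q_W$ & Outcome regression, exposure density, distribution of $W$\\
$k^*=k+1$, $\alpha=2/(2k+1)$ & Smoothness order and scaling exponent\\
$\|\cdot\|$, $\|\cdot\|_\omega$, $|\cdot|$ & Norms of $L^2(da)$ or $L^2(da\times Q_W)$, of $L^2(\omega\,da)$, and of $\mathbb R^n$\\
$\|\cdot\|_{\cD}$ & Gauge of a symmetric convex set $\cD$\\
$\|\cdot\|_{\rm op}$, $\|\cdot\|_{\HS}$, $\|\cdot\|_{\tr}$ & Operator, Hilbert--Schmidt and trace norms\\
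$O^+$ & Order up to a power of $\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{T-HAL-MLE of the DRC and its working-model variance estimator}\label{sec:est}

We observe $n$ i.i.d.\ copies of $O=(W,A,Y)\sim P_0$, with empirical distribution $P_n$. Fix $k\geq1$. A spline is a product over $j\leq d$ of factors $a_j^i$, $0\leq i\leq k$, or $(a_j-u_j)_+^k$, $u_j\in[0,1]$. Let $\cH$ be the closed absolutely convex hull of the splines. Up to normalizing constants, the HAL class is $D^{(k)}_M=M\cH$. Let $\cR$ be the set of splines with knots in $\{0,1/N,\ldots,1\}$, where $n\leq N\leq n^C$. For $f$ in its span, $\|f\|_\cR$ is the least $L_1$-norm of a coefficient vector of $f$.

Let $\bar Q_n$ and $g_n$ be initial estimators computed from an independent sample; we treat them as deterministic. Given a weight function $\omega$, put $w=\omega(A)/g_n(A\mid W)$. The targeting step of \citet[Section 5]{rdlv26}, in penalized form, is
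\[
f_n\in\arg\min_f\ \tfrac12P_n\,w\{Y-\bar Q_n(A,W)-f(A)\}^2+\lambda_n\|f\|_\cR .
\]
We take a measurable solution whose active splines, collected in a vector $\phi_n$, are linearly independent on the sample. Such a solution always exists. Put $\bar Q_n^*=\bar Q_n+f_n$. The plug-in T-HAL-MLE and its variance estimator are
\begin{align*}
\psi_n(a)&=\frac1n\sum_{i}\bar Q_n^*(a,W_i),\\
\sigma_n^2(a)&=\frac1nP_n\Big\{\phi_n(a)^\top\big(P_nw\phi_n\phi_n^\top\big)^{-1}\phi_n(A)\,w\,(Y-\bar Q_n^*)\Big\}^2 .
\end{align*}
The expression in braces is the estimated outcome component of the canonical gradient of the working-model projection. We omit the $Q_W$-component: it is a projection of a bounded function, so its integrated variance is $O(1/n)$, which is negligible. The relaxed estimator $\tilde\psi_n$ replaces $f_n$ by the weighted least squares fit on $\phi_n$.

\begin{assumption}\label{ass}
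The following hold with constants that do not depend on $n$. The regression $\bar Q_0$ may depend on $n$.
\begin{enumerate}
\item[{\rm(A1)}] {\bf Errors:} $Y=\bar Q_0(A,W)+s(A,W)e$, where $e$ is independent of $(A,W)$ and has mean zero and variance one. It has a positive density $p$ with Lipschitz score $\ell=-p'/p$, and it satisfies a Poincar\'e inequality.
\item[{\rm(A2)}] {\bf Positivity:} $g_0,g_n,s,\omega$ are bounded away from zero and infinity, and $\bar Q_0,\bar Q_n$ are bounded. The functions $\omega$ and $v(a)=E_0\{s^2(a,W)/g_0(a\mid W)\}$ are continuous.
\item[{\rm(A3)}] {\bf Smoothness and nuisance rates:} for some $f^0\in D^{(k)}_M$, the function $\Delta(a,W)=(\bar Q_0-\bar Q_n)(a,W)-f^0(a)$ satisfies $\|\Delta\|=O^+(n^{-1/3})$ and $\|Q_W\Delta\|=O^+(n^{-1/2})$. Also $\|g_n-g_0\|=O^+(n^{-1/3})$.
\item[{\rm(A4)}] {\bf Undersmoothing:} $\lambda_n=\delta_nn^{-2k^*/(2k^*+1)}$, where $\delta_n\to0$ and $\delta_n=n^{-o(1)}$.
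\end{enumerate}
\end{assumption}

{\bf Remark (on the assumptions):} Normal and logistic errors satisfy (A1). The rate $n^{-1/3}$ in (A3) is that of zero-order HAL. If $\psi_0$ and $Q_W\bar Q_n$ lie in $D^{(k)}_{M/2}$, one can take $f^0=\psi_0-Q_W\bar Q_n$. If the initial fit is rough, one can subtract its average over $n$ independent covariate values and take $f^0=\psi_0$. Thus only the target function has to be smooth. Ordinary HAL regression is the case $\bar Q_n=0$ and $g_n=g_0=\omega$, for which $w=1$ and $\Delta=0$.

Throughout, we put $\vartheta=(\omega^2v)^{1/(2k+1)}$.

\section{Scaling law for HAL in Gaussian white noise}\label{sec:wn}

\subsection{Spline dictionaries and their Gaussian widths}

Let $\xi$ be Gaussian white noise on $L^2([0,1]^d)$, and let
\[
B(x)=k!\sum_{\nu\neq0}(2\pi i\nu)^{-k^*}e^{2\pi i\nu x}.
\]
For $x,u\in[0,1]$, the difference $B(x-u)-(x-u)_+^k$ is a polynomial in $x$ of degree $k^*$ with bounded coefficients. Cut the cube into $q^d$ cells $I$ of side $1/q$. Let $\cC_q$ be the closed absolutely convex hull of the functions
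\[
b_{I,u}(a)=1_I(a)\prod_{j\leq d}q^{-k}B(q(a_j-u_j)),\qquad u\in I .
\]
These are periodic splines on each cell. In particular $\cC_1$ is invariant under translations of the torus.

Let $\cB_q$ be the closed absolutely convex hull of the products in which each factor is a truncated power $(a_j-u_j)_+^k$ or a monomial of degree at most $k^*$ restricted to one of the $q$ intervals, and at least one factor is of the second kind. Call a compact symmetric convex set $\cD$ \emph{admissible} if, for some $q$ and $C$,
\[
\cD\subset\cC_1+C\cB_q\quad\mbox{and}\quad\cC_1\subset\cD+C\cB_q .
\]
Expanding the product shows that $b_{I,u}-\prod_j(a_j-u_j)_+^k\in C\cB_q$. Hence $\cH$, $\cC_q$ and ${\rm conv}(\cH\cup\cC_q)$ are admissible.

\begin{lemma}\label{lem:approx}
For $J\geq2$ there is a space $S_J$, with orthogonal projection $\Pi$, whose orthonormal bases satisfy $\sum_je_j(a)^2\leq CJ\log^{d-1}J$ for all $a$. If $q$ is a power of two, then for all $\phi\in\cH\cup\cC_q$,
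\[
\|\phi-\Pi\phi\|\leq C_qJ^{-k-1/2}\log^{(d-1)/2}J,\qquad\|\phi-\Pi\phi\|_\infty\leq C_qJ^{-k}\log^{d-1}J .
\]
\end{lemma}
\begin{proof}
Let $E_0$ be the projection on univariate polynomials of degree $k^*$. Let $E_j$ be the difference between the projections on piecewise polynomials of that degree on $2^j$ and on $2^{j-1}$ equal intervals. Its kernel is bounded by $C2^j$. Let $\varphi$ be a univariate factor of a generator and let $2^j>q$. Then $E_j\varphi$ is bounded by $C2^{-jk}$ and vanishes off one interval of length $2^{1-j}$. Let $S_J$ be the sum of the ranges of $E_{j_1}\otimes\cdots\otimes E_{j_d}$ over $2^{j_1+\cdots+j_d}\leq J$. Now sum the omitted blocks, using their orthogonality for the $L^2$ bound.
\end{proof}

We often use the following case of Dudley's bound. Suppose $\cal F$ consists of finitely many families, each a Lipschitz image of a cube, and its elements have norm at most $\delta<1/2$. Then
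\begin{equation}\label{eq:dudley}
\Big\{E\sup_{f\in{\cal F}}\xi(f)^2\Big\}^{1/2}\leq C\delta\log^{1/2}(1/\delta).
\end{equation}
For the rest of this section $\omega$ and $v$ are any functions bounded away from zero and infinity. Define
\[
G_\cD(r)=\sup\{\xi(\omega\sqrt v\,h):h\in\cD,\ \|h\|_\omega\leq r\},\qquad\gamma_\cD(r)=EG_\cD(r).
\]
Both are concave and non-decreasing in $r$.

\begin{lemma}\label{lem:width}
Let $\beta(r)=r^{1-1/(2k^*)}\log^{(d-1)/2}(1/r)$. As $r\to0$,
\[
c\beta(r)\leq\gamma_{\cC_1}(r)\leq C\beta(r)\log^{1/(4k^*)}(1/r),
\]
and $\gamma_\cD(r)/\gamma_{\cC_1}(r)\to1$ for every admissible $\cD$.
\end{lemma}
\begin{proof}
By the Sudakov--Fernique inequality and concavity, the weights change widths by at most constant factors. We may ignore them in bounds of this precision.

For the lower bound, project $\xi$ on the frequencies with $1\leq\prod_j|\nu_j|\leq J$ and rescale the result to a function $h$ of norm $r$. Then $\|h\|_{\cC_1}\leq\|\partial_1^{k^*}\cdots\partial_d^{k^*}h\|\leq CJ^{k^*}r$, and $E\xi(h)\geq cr(J\log^{d-1}J)^{1/2}$. Take $J=(Cr)^{-1/k^*}$.

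For the upper bound, split $h$ along $S_J$. Lemma~\ref{lem:approx} and \eqref{eq:dudley} give
\[
\gamma_{\cC_1}(r)\leq Cr(J\log^{d-1}J)^{1/2}+CJ^{-k-1/2}\log^{d/2}J .
\]
Take $J^{k^*}=r^{-1}\log^{1/2}(1/r)$.

A generator of $\cB_q$ is one of finitely many functions of some coordinates, times a spline in the remaining $d-1$ or fewer. Using the sum of the corresponding spaces, the same argument applies with $d-1$ in place of $d$; if $d=1$ the set is finite-dimensional. Hence
\[
\gamma_{\cB_q}(r)\leq C\beta(r)\log^{-1/4}(1/r).
\]
By Sudakov's inequality, a ball of radius $r$ in $C\cB_q$ is covered by $\exp\{C'\gamma_{\cB_q}(r)^2/r^2\}$ balls of radius $r/2$. Iterate this over dyadic radii. For fixed $\epsilon>0$ we obtain an $\epsilon r$-net $b_1,\ldots,b_m$ of $C\cB_q$ with $r\log^{1/2}m=o(\beta(r))$.

Now let $\cD$ be any compact symmetric convex set, and put
\[
A_j=\{h\in\cD+b_j:\|h\|_\omega\leq(1+\epsilon)r\}.
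\]
An element of $\cD+C\cB_q$ of norm at most $r$ is the sum of an element of some $A_j$ and an element of $2C\cB_q$ of norm at most $\epsilon r$. The set $\frac12(A_j-A_j)$ lies in $\cD$ and in the ball of radius $(1+\epsilon)r$. So the expected supremum over $A_j$ is at most $\gamma_\cD((1+\epsilon)r)$. By Gaussian concentration, maximizing over $j$ adds at most $Cr\log^{1/2}m$. Thus
\[
\gamma_{\cD+C\cB_q}(r)\leq(1+\epsilon)\gamma_\cD(r)+o(\beta(r)).
\]
Apply this to both inclusions in the definition of admissibility, and use the lower bound.
\end{proof}

\subsection{Regular variation of the energy of the fit}

For admissible $\cD$, let $h_\cD$ be the maximizer of the strongly concave criterion
\[
\cJ_\cD(h)=\xi(\omega\sqrt v\,h)-\tfrac12\|h\|_\omega^2-\lambda\|h\|_\cD .
\]
It exists because the noise is continuous on the compact set $\cD$. As a proximal map, it is Lipschitz under shifts of $\xi$ by elements of $L^2$. Maximizing along rays gives
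\begin{equation}\label{eq:ray}
\max\cJ_\cD=\tfrac12\|h_\cD\|_\omega^2,\qquad\|h_\cD\|_\omega=\sup_{r>0}\,(G_\cD(r)-\lambda)_+/r .
\end{equation}
When $\omega=v=1$ and $\cD=\cC_1$, we write $F=F_\lambda$ for the maximizer, and put
\[
V=V(\lambda)=E\|F\|^2,\qquad L=\log(1/\lambda).
\]
The field $F$ is stationary and symmetric, so $F(a)$ has mean zero and variance $V$ for every $a$.

If $\omega$ and $v$ are constant on cells, the problem over $\cC_q$ separates. Rescaling each cell to the unit torus gives $h_{\cC_q}=\sqrt v\,F^{(q)}$, where
\begin{equation}\label{eq:cell}
F^{(q)}(a)=q^{d/2}F_{\lambda_I}(qa)\quad(a\in I),\qquad\lambda_I=\frac{q^{d/\alpha}\lambda}{\omega\sqrt v}.
\end{equation}
Here the fit on $I$ is driven by the rescaled noise on $I$.

\begin{lemma}\label{lem:rv}
The following hold as $\lambda\to0$.

{\bf(i)} $c\lambda^{-\alpha}L^{\alpha k^*(d-1)}\leq V\leq\lambda^{-\alpha}L^C$, and $V(t\lambda)/V(\lambda)\to t^{-\alpha}$ for every $t>0$.

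{\bf(ii)} $E\|F\|_{\cC_1}^2=O(V^2/\lambda^2)$, $\ \lambda E\|F\|_{\cC_1}\sim\alpha V/2$, and $E\xi(F)\sim(1+\alpha/2)V$.

{\bf(iii)} If $\omega,v$ are constant on cells and $\cD$ is admissible, then $\max\cJ_\cD=\frac12V\int\omega v\vartheta+o_P(V)$.

{\bf(iv)} Let $\cD$ be admissible, and let $\zeta$ be a centred Gaussian linear process, possibly depending on $\lambda$, with $\Var\zeta(h)\leq\|h\|^2$. Then
\[
\limsup\ V^{-1}E\sup\big\{\zeta(h):\|h\|\leq\epsilon\sqrt V,\ \lambda\|h\|_\cD\leq KV\big\}\leq\inf_{t>0}\,(Kt+\epsilon t^{-\alpha/2}).
\]
\end{lemma}
\begin{proof}
Put $m_\cD(\lambda)=\sup_r(\gamma_\cD(r)-\lambda)/r$ and $V_\cD=E\|h_\cD\|_\omega^2$. Gaussian concentration on a grid of $\lambda^{-C}$ radii, together with concavity, shows that with probability tending to one $|G_\cD(r)-\gamma_\cD(r)|\leq Cr\sqrt L$ for all $r\geq\lambda^3$. On this event $G_\cD(\lambda^3)<\lambda$, so smaller radii do not contribute to \eqref{eq:ray}. Being Lipschitz, $\|h_\cD\|_\omega$ is within $O(1)$ of its median in every $L^p$. Hence
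\[
V_\cD^{1/2}=m_\cD+O(\sqrt L).
\]
Lemma~\ref{lem:width} now gives the bounds in (i). For admissible $\cD,\cD'$, fixed $\epsilon>0$ and small $\lambda$, it also gives
\begin{equation}\label{eq:slack}
V_\cD((1+\epsilon)\lambda)\leq(1+\epsilon)^3V_{\cD'}(\lambda).
\end{equation}

Take $\omega=v=1$. By \eqref{eq:cell}, $V_{\cC_q}(\lambda)=q^dV(q^{d/\alpha}\lambda)$. Use \eqref{eq:slack} with $\cD=\cC_1$, $\cD'=\cC_2$ and $1+\epsilon=\sqrt2$. Since $2^{d/\alpha}\geq2^{3/2}$ and $V$ is non-increasing, we get $V(\lambda)\leq CV(2\lambda)$. The function $V=2E\max\cJ_{\cC_1}$ is convex, so this implies $V(\lambda)\leq(1+C\epsilon)V((1+\epsilon)\lambda)$ for $\epsilon\leq1$.

Letting $\epsilon\to0$ in \eqref{eq:slack} therefore gives $V_\cD\sim V$. In particular $q^dV(q^{d/\alpha}\lambda)\sim V(\lambda)$ for every integer $q$. Taking ratios gives the limit in (i) for a dense set of $t$, and monotonicity gives it for all $t$.

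For (ii), evaluating the criterion with penalty $\lambda/2$ at $F_\lambda$ shows that $\lambda\|F_\lambda\|_{\cC_1}\leq\|F_{\lambda/2}\|^2$. This gives the first claim. The second follows from (i), because $-2E\|F\|_{\cC_1}$ is a subgradient of the convex function $V$. The third follows because $\xi(F)=\|F\|^2+\lambda\|F\|_{\cC_1}$, by \eqref{eq:ray}.

For (iii), \eqref{eq:cell} and (i) give $V_{\cC_q}\sim V\int\omega v\vartheta$. This is regularly varying, so \eqref{eq:slack} extends it to $V_\cD$. Concentration of $\|h_\cD\|_\omega$ completes the proof.

For (iv), use the Sudakov--Fernique inequality and the bound $\gamma_\cD(r)\leq t\lambda+r\,m_\cD(t\lambda)$, with unit weights.
\end{proof}

\section{Pointwise normality of HAL in Gaussian white noise}\label{sec:clt}

Define the operator $\bar K$ by $\langle\bar Kf,f'\rangle=E\{\xi(f)\langle F,f'\rangle\}$. By stationarity it is a Fourier multiplier; call its eigenvalues $\kappa_\nu$.

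In this section we may work in finite dimension. Replace $\xi$ by its projection $g$ on a large symmetric box of frequencies, and let $F'$ be the resulting fit. Let $\Theta(g)$ be the projection of $F'$ on that box. The map $\Theta$ is odd, $1$-Lipschitz and translation equivariant, and it is the gradient of the convex function $g\mapsto\max\cJ_{\cC_1}$. Its Jacobian $K$ thus satisfies $0\preceq K\preceq I$ almost everywhere. Comparing the two optimality conditions gives
\[
\|F-F'\|^2\leq(\|F\|_{\cC_1}+\|F'\|_{\cC_1})\sup_{h\in\cC_1}\{\xi(h)-\langle g,h\rangle\}.
\]
The first factor is bounded in $L^2$ by the proof of Lemma~\ref{lem:rv}(ii) and Jensen's inequality. Hence $\Theta(g)\to F$ in mean square as the box grows, for fixed $\lambda$, and bounds that do not depend on the box carry over to $F$.

For example, Gaussian integration by parts identifies $EK$ with $\bar K$ in the limit. The Poincar\'e inequality and $K^2\preceq K$ then give
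\begin{equation}\label{eq:kappa}
E|\hat F(\nu)|^2\leq\kappa_\nu\leq1,\qquad\tr\bar K=E\xi(F)\sim(1+\alpha/2)V .
\end{equation}

\subsection{Concentration of diagonals on a hyperbolic cross}

Put $\pi(\nu)=\prod_j\max(1,|\nu_j|)$ and $\Gamma=\{\nu:\pi(\nu)\leq VL^{-1/2}\}$. Let $\Pi_\Gamma$ be the projection on these frequencies.

\begin{lemma}\label{lem:diag}
Let $d\geq2$ and $\lambda\to0$.

{\bf(i)} $\sum_{\nu\notin\Gamma}\kappa_\nu=o(V)$.

{\bf(ii)} Let $X$ be a random operator on the range of $\Pi_\Gamma$, with kernel $X(a,a')$. Suppose that $E\|X\|_\HS^2=O(V)$ and that $\Var\tr(MX)\leq C\|M\|_\HS^2$ for all deterministic $M$. Then $\int\Var X(a,a)\,da=o(V^2)$.
\end{lemma}
\begin{proof}
Put $J=VL^{-1/2}$. The generators $b$ of $\cC_1$ satisfy $\|(I-\Pi_\Gamma)b\|\leq CJ^{-k-1/2}L^{(d-1)/2}$. By \eqref{eq:dudley} and Lemma~\ref{lem:rv}(i),(ii),
\[
\sum_{\nu\notin\Gamma}\kappa_\nu=E\xi((I-\Pi_\Gamma)F)\leq C\frac V\lambda J^{-k-1/2}L^{d/2}\leq CVL^{d/2-k^*(d-1)+(2k+1)/4}.
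\]
For $d\geq2$ and $k\geq1$ the exponent is at most $-1/4$. This proves (i).

For (ii), let $R(\nu)$ be the number of $\mu$ such that $\mu$ and $\mu+\nu$ lie in $\Gamma$. For such $\mu$, let $x_j$ be the smaller of $\max(1,|\mu_j|)$ and $\max(1,|\mu_j+\nu_j|)$. The larger is at least $\max(x_j,y_j)$, where $y_j=\frac12\max(1,|\nu_j|)$. Hence $\prod_jx_j\max(x_j,y_j)\leq J^2$. Each value of $x_j$ arises from at most six values of $\mu_j$. So, for $0<\theta\leq1/2$,
\[
R(\nu)\leq6^dJ^{1+\theta}\prod_j\sum_{x\geq1}\{x\max(x,y_j)\}^{-(1+\theta)/2}\leq C\theta^{-d}J\{J/\pi(\nu)\}^\theta .
\]
Let $\Omega=\{\nu:\pi(\nu)\leq JL^{-2d}\}$ and take $\theta=1/\log L$. Off $\Omega$ we obtain $R(\nu)\leq CJ(\log L)^d=o(V)$. Moreover $|\Omega||\Gamma|\leq CJ^2L^{-2}=o(V^2)$.

The $\nu$-th Fourier coefficient of $a\mapsto X(a,a)$ is the sum of $R(\nu)$ entries of $X$ in the Fourier basis, and different $\nu$ use different entries. Apply the variance hypothesis on $\Omega$ and the Cauchy--Schwarz inequality off $\Omega$. This gives
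\[
\int\Var X(a,a)\,da\leq C|\Omega||\Gamma|+E\|X\|_\HS^2\max_{\nu\notin\Omega}R(\nu)=o(V^2).\qedhere
\]
\end{proof}

\subsection{Asymptotic normality theorem in white noise}

\begin{theorem}\label{thm:wn}
Let $\lambda\to0$. If $d\geq2$, then $F(0)/\sqrt V\Rightarrow_dN(0,1)$. If $d=1$, then no limit point of the law of $F(0)/\sqrt V$ is normal.
\end{theorem}
\begin{proof}
Let $d\geq2$. By \eqref{eq:kappa} and Lemma~\ref{lem:diag}(i), it suffices to treat $Z=(\Pi_\Gamma\Theta)(0)$, whose variance is $(1+o(1))V$. With $g'$ an independent copy of $g$, put
\[
\tilde K(g)=\int_0^1E'K(tg+\sqrt{1-t^2}\,g')\,dt .
\]
For a vector field $u$, let $\delta(u)=\langle g,u\rangle-{\rm div}\,u$. Since $\Theta$ has mean zero, Mehler's formula gives $\delta(\tilde Kx)=\langle x,\Theta\rangle$ for every constant vector $x$. Consequently
\[
EZ\varphi(Z)=E\{X(0,0)\varphi'(Z)\},\qquad X=\Pi_\Gamma K\tilde K\Pi_\Gamma .
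\]
By Stein's method \citep{ch09,np09}, the total variation distance between $Z$ and $N(0,\Var Z)$ is at most $2\{\Var X(0,0)\}^{1/2}/\Var Z$. By stationarity, it remains to check the hypotheses of Lemma~\ref{lem:diag}(ii).

First, $E\|X\|_\HS^2\leq E\tr(\Pi_\Gamma K)=O(V)$. Next, the product rule gives
\[
\tr(MK\tilde K)=\langle M\Theta,\Theta\rangle-\delta(\tilde KM\Theta).
\]
The Poincar\'e inequality gives $E\|M\Theta\|^2\leq\|M\|_\HS^2$, and then $\Var\langle M\Theta,\Theta\rangle\leq4\|M\|_\HS^2$. For constant $x$, integration by parts in $g'$ and Bessel's inequality give, at every $g$,
\[
\|\nabla(\tilde Kx)\|_\HS\leq\int_0^1\frac t{\sqrt{1-t^2}}\big\|E'\{K(tg+\sqrt{1-t^2}\,g')x\otimes g'\}\big\|_\HS\,dt\leq\|x\| .
\]
Hence $\|\nabla(\tilde KM\Theta)\|_\HS\leq\|M\|_\HS+\|M\Theta\|$. Since $E\delta(u)^2\leq E\|u\|^2+E\|\nabla u\|_\HS^2$, we conclude that $\Var\tr(MK\tilde K)\leq C\|M\|_\HS^2$. This proves the first claim.

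Let $d=1$. The metric entropy of $\cC_1$ is $O(\epsilon^{-1/k^*})$ \citep{bs67}. Dudley's bound then gives $\gamma_{\cC_1}\leq C\beta$, so $V\leq C\lambda^{-\alpha}$. Rescale a smooth probability density $\varphi$ to a width of order $1/V$, chosen so that $\|\varphi-1\|^2=4V$. Optimality of $F$ and $\int F=0$ give
\[
|\xi(\varphi-1)-\langle F,\varphi\rangle|\leq\lambda\|\varphi-1\|_{\cC_1}\leq C\lambda V^{k^*}\leq C\sqrt V .
\]
Let $Z_0\sim N(0,1)$. By stationarity and Jensen's inequality,
\[
E(F(0)/\sqrt V-t)_+\geq E(2Z_0-C-t)_+\quad\mbox{for all }t .
\]
Every limit point inherits this inequality, and has mean zero and variance at most one. A normal law with these moments violates it for large $t$.
\end{proof}

\section{Reduction of the T-HAL-MLE and its working model to white noise}\label{sec:red}

\subsection{Design conditions and Gaussian coupling}

Assumption~\ref{ass} is in force from now on. Put $\lambda=\sqrt n\lambda_n$, $V=V(\lambda)$ and $\bar V=V\int\omega v\vartheta$. By (A4) and Lemma~\ref{lem:rv}(i),
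\[
\lambda\sqrt n=o(V),\qquad\lambda=V^{-k-1/2+o(1)},\qquad n=V^{2k+3+o(1)}\geq V^{5+o(1)} .
\]
Rounding the knots of $f^0$ changes it by $O(1/N)$ uniformly, so we may assume $\|f^0\|_\cR\leq M$.

Let $S=S_J$ with $J=V^{1.55}$, and let $\Pi_S$ be its projection. Then $\dim S\leq V^{1.55+o(1)}$. For $h\in S$ and $\phi$ as in Lemma~\ref{lem:approx},
\begin{equation}\label{eq:S}
\begin{gathered}
\|h\|_\infty\leq V^{0.775+o(1)}\|h\|,\\
\|\phi-\Pi_S\phi\|\leq\lambda V^{-0.825+o(1)},\qquad\|\phi-\Pi_S\phi\|_\infty\leq\lambda V^{-0.05+o(1)}.
\end{gathered}
\end{equation}
Define $Th=((w_i/n)^{1/2}h(A_i))_{i\leq n}\in\mathbb R^n$. With probability tending to one, the design $(W_i,A_i)_{i\leq n}$ has the following properties.
\begin{enumerate}
\item[(D1)] $|P_n\theta h^2-\int\bar\theta h^2|\leq V^{-0.8}\|h\|^2$ for all $h\in S$, where $(\theta,\bar\theta)$ is any of $(w,\omega)$, $(w^2s^2,\omega^2v)$, $(w\omega v,\omega^2v)$ and $(s^{-2},Q_W(g_0/s^2))$.
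\item[(D2)] $|T(\phi-\Pi_S\phi)|\leq\lambda V^{-0.82}$ for all $\phi\in\cR$.
\item[(D3)] $P_n\Delta^2\leq n^{-0.6}$, and $|\sqrt nP_nw\Delta h|\leq V^{0.1}\|h\|+\lambda V^{-0.04}\|h\|_\cR$ for all $h$ in the span of $\cR$.
\end{enumerate}
For (D1), the sampling error of the Gram matrix has Hilbert--Schmidt norm $O_P(V^{1.55+o(1)}n^{-1/2})$. Replacing $g_n$ by $g_0$ costs at most $C\|h\|_\infty\|h\|\|g_n-g_0\|$. Property (D2) follows from Bernstein's inequality and a union bound over $\cR$. For (D3), (A3) gives
\[
|\sqrt nP_0w\Delta h|\leq n^{o(1)}\big(\|h\|+n^{-1/6}\|h\|_\infty\big),
\]
and \eqref{eq:S} bounds $\|h\|_\infty$. The centred part is handled by Chebyshev's inequality on $S$, and by Hoeffding's inequality on the remainders $\phi-\Pi_S\phi$.

We condition on a sequence of designs satisfying (D1)--(D3). Define vectors in $\mathbb R^n$ by
\[
y_i=\sqrt{w_i}\,(Y_i-\bar Q_n(A_i,W_i)),\qquad\eta_i=\sqrt{w_i}\,s_ie_i,\qquad\rho_i=\frac{\ell(e_i)}{\sqrt{w_i}\,s_i},
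\]
and put $\mu=T(\sqrt nf_n)$ and $\mu^0=T(\sqrt nf^0)$. Then $\mu$ is the LASSO fit to $y$ with penalty $\lambda$, and $y_i=\mu^0_i+\sqrt{w_i}\Delta_i+\eta_i$. The vector $\rho$ is the score of $y$, so $E\rho_i\varphi(y)=E\partial_i\varphi(y)$ for Lipschitz $\varphi$. By (A1), $y$ satisfies a Poincar\'e inequality with a constant free of $n$, and its Lipschitz functions have exponential tails.

Put $\chi^2=E\ell(e)^2\,Q_W(g_0/s^2)-1/v$, which is non-negative by the Cauchy--Schwarz inequality. On an extended probability space there are independent white noises $\xi,\xi'$ such that, uniformly over $h\in S$ with $\|h\|\leq1$,
\begin{equation}\label{eq:couple}
\begin{aligned}
\langle\eta,Th\rangle&=\xi(\omega\sqrt v\,h)+o_P(\sqrt V),\\
\langle\rho,Th\rangle&=\xi(h/\sqrt v)+\xi'(\chi h)+o_P(\sqrt V).
\end{aligned}
\end{equation}
To see this, we use Yurinskii's coupling \citep[Chapter 10]{pollard02}. A sum of independent centred vectors $X_i\in\mathbb R^p$ can be coupled within $3\delta$ to a Gaussian vector with the same covariance, with probability tending to one, provided $p\delta^{-3}\sum_iE|X_i|^3\to0$. Here $p=2\dim S$, and for $\delta=V^{0.49}$ this quantity is at most $V^{3.875-2.5-1.47+o(1)}\to0$.

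By (D1), the covariance of this Gaussian vector and that of the right sides of \eqref{eq:couple} differ by at most $V^{0.75+o(1)}$ in trace norm. The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_\HS^2\leq\|\Sigma-\Sigma'\|_{\tr}$ couples the two Gaussian vectors, which proves \eqref{eq:couple}.

\subsection{The LASSO fit}

Let $q$ be a power of two, and freeze $\omega,v$ on each cell to obtain step functions $\omega_q,v_q$. From now on $\cJ_\cD$ is built from these weights and the noise $\xi$ of \eqref{eq:couple}. Put
\[
\hat h=\sqrt n(f_n-f^0),\qquad h_q=h_{\cC_q}=\sqrt{v_q}\,F^{(q)} .
\]
We write $X_{n,q}=\bar o(V)$ if $\lim_{q\to\infty}\limsup_nP(|X_{n,q}|>\epsilon V)=0$ for every $\epsilon>0$. For a quantity free of $q$ this means $o_P(V)$.

\begin{lemma}\label{lem:fit}
{\bf(i)} $\|\hat h\|^2+|T\hat h|^2+\lambda\|\hat h\|_\cR=O_P(V)$, simultaneously for all penalties $t\lambda$ with $t$ in a compact subset of $(0,\infty)$. Moreover $E\|\hat h\|_\cR^2=O(V^2/\lambda^2)$.

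{\bf(ii)} $\|\hat h-h_q\|^2=\bar o(V)$.

{\bf(iii)} $|T\hat h|^2=\bar V+o_P(V)$ and $\lambda\|\sqrt nf_n\|_\cR=\alpha\bar V/2+o_P(V)$.
\end{lemma}
\begin{proof}
The function $\hat h$ maximizes
\[
\cJ_n(h)=\langle y-\mu^0,Th\rangle-\tfrac12|Th|^2-\lambda\|h+\sqrt nf^0\|_\cR .
\]
Fix $K$. We claim that $\cJ_n-\cJ_\cR=\bar o(V)$ uniformly on the convex set
\[
{\cal K}=\{h:\|h\|^2+\lambda\|h\|_\cR\leq KV\}.
\]
The penalties differ by at most $\lambda\sqrt nM=o(V)$. By (D1) and (D2), $|Th|=\|h\|_\omega+o(\sqrt V)$ on $\cal K$. The term involving $\Delta$ is $o(V)$ by (D3). On $\Pi_Sh$ the two noises agree up to $o_P(V)$, by \eqref{eq:couple}. On $h-\Pi_Sh$ each is $o_P(\lambda)\|h\|_\cR$, by \eqref{eq:S}, (D2) and a union bound over $\cR$. Finally, freezing the weights costs $\bar o(V)$, by uniform continuity and Lemma~\ref{lem:rv}(iv). This proves the claim.

On the boundary of $\cal K$ we have, by Lemma~\ref{lem:rv}(iii),
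\[
\cJ_\cR(h)\leq\sup_{h'}\big\{\xi(\omega_q\sqrt{v_q}\,h')-\tfrac14\|h'\|_{\omega_q}^2-\tfrac\lambda2\|h'\|_\cH\big\}-cKV=O_P(V)-cKV .
\]
Since $\cJ_n(0)=o(V)$, concavity places $\hat h$ in $\cal K$ with high probability when $K$ is large. The argument is uniform in $t$, which gives the first part of (i).

It also applies to the LASSO fit to $y-\mu^0$ with penalty $\lambda/2$. The norm $Z$ of that fit is thus $O_P(\sqrt V)$. As $Z$ is Lipschitz in $y$, it follows that $EZ^4=O(V^2)$. The inequality $\cJ_n(\hat h)\geq\cJ_n(0)$ gives $\lambda\|\hat h\|_\cR\leq Z^2+4\lambda\sqrt nM$, and (i) follows.

Rounding the knots of $h_\cH$, whose gauge is $O_P(V/\lambda)$, and using \eqref{eq:dudley}, shows that $\max\cJ_\cR=\max\cJ_\cH+o_P(V)$. Let $\cD={\rm conv}(\cH\cup\cC_q)$. The criterion $\cJ_\cD$ dominates both $\cJ_\cR$ and $\cJ_{\cC_q}$. By Lemma~\ref{lem:rv}(iii), all three maxima agree up to $o_P(V)$. Thus $\hat h$ and $h_q$ both maximize $\cJ_\cD$ up to $\bar o(V)$. Strong concavity gives (ii), and with \eqref{eq:ray} the first part of (iii).

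With penalty $t\lambda$, the function $t\mapsto\max\cJ_n/\bar V$ is convex and converges in probability to $t^{-\alpha}/2$. Its subgradient $-\lambda\|\sqrt nf_n\|_\cR/\bar V$ at $t=1$ therefore converges to $-\alpha/2$.
\end{proof}

\subsection{The selected working model}

Nearby LASSO fits can have quite different active sets, so Lemma~\ref{lem:fit} does not by itself describe the working model. We reach that model through integration by parts. Let $H$ be the orthogonal projection of $\mathbb R^n$ on the span of $T\phi_n$. The map $y\mapsto\mu$ is $1$-Lipschitz, and for almost every $y$ its Jacobian is $H$, whichever LASSO solution is chosen \citep{tt12}.

Let $\Pi_n$ be the projection of $\mathbb R^n$ on $TS$, and $\tilde\Pi$ the projection of $L^2$ on $\sqrt\omega\,S$. Define
\[
Uu=T(\omega^{-1/2}\tilde\Pi u),\qquad\hat K=U^*HU .
\]
By (D1), $U^*U-\tilde\Pi$ and $UU^*-\Pi_n$ have operator norm $O(V^{-0.8})$.

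Let $\bar K_q$ be the direct sum over cells of the rescaled operators $\bar K$ of Section~\ref{sec:clt}, with penalties $\lambda_I$. Then $E\xi(MF^{(q)})=\tr(M\bar K_q)$ for bounded $M$. By \eqref{eq:kappa}, the diagonal of $\bar K_q$ is constant on each cell and
\begin{equation}\label{eq:bardiag}
\sup_a|\bar K_q(a,a)-(1+\alpha/2)\vartheta(a)V|=\bar o(V).
\end{equation}
We use two standard facts. The diagonal of an operator has $L^1$-norm at most its trace norm. For $X\succeq0$ and a projection $\Pi$,
\begin{equation}\label{eq:gentle}
\tfrac12\|X-\Pi X\Pi\|_{\tr}\leq\|X(I-\Pi)\|_{\tr}\leq\{\tr X\ \tr((I-\Pi)X)\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:hat}
{\bf(i)} $\Var\tr(MH)\leq C\|M\|_\HS^2$ for every deterministic $M$.

{\bf(ii)} $E\tr((I-\Pi_n)H)=O(V^{0.2})$.

{\bf(iii)} $\|E\hat K-\bar K_q\|_{\tr}=\bar o(V)$. Consequently $E\tr H=O(V)$ and $\|H-U\hat KU^*\|_{\tr}=O_P(V^{0.6})$.
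\end{lemma}
\begin{proof}
Put $x=M(\mu-E\mu)$. The Poincar\'e inequality gives $E|x|^2\leq C\|M\|_\HS^2$. Two integrations by parts, after smoothing $x$, give
\[
E\{\langle\rho,x\rangle-\tr(MH)\}^2=E\sum_i(\partial_i\rho_i)x_i^2+E\tr\{(MH)^2\}\leq C\|M\|_\HS^2 .
\]
The Poincar\'e inequality also gives $\Var\langle\rho,x\rangle\leq C(E|x|^2+E|M^\top\rho|^2)\leq C\|M\|_\HS^2$. This proves (i). The variable $\langle\rho,M(E\mu-\mu^0)\rangle$ has mean zero and standard deviation at most $C|M(E\mu-\mu^0)|$. So we also obtain
\begin{equation}\label{eq:stein}
\tr(MH)=\langle\rho,MT\hat h\rangle+O_P(\|M\|_\HS+\|M\|_{\rm op}\sqrt V).
\end{equation}

For (ii), integrate by parts and use (D2), the exponential tails of $\rho$ and Lemma~\ref{lem:fit}(i):
\begin{align*}
E\tr((I-\Pi_n)H)&=E\langle\rho,(I-\Pi_n)T\hat h\rangle\\
&\leq E\Big\{\|\hat h\|_\cR\max_{\phi\in\cR}|\langle\rho,(I-\Pi_n)T\phi\rangle|\Big\}\leq CV^{0.18}\log n .
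\end{align*}

For (iii), let $M$ be any deterministic operator on $L^2$ with $\|M\|_{\rm op}\leq1$. All bounds below are uniform in $M$. Apply \eqref{eq:stein} to $UMU^*$, whose Hilbert--Schmidt norm is at most $V^{0.775+o(1)}$. By (D1) and (D2), $\|U^*T\hat h-\sqrt\omega\hat h\|=O_P(V^{0.18})$, while $\|U^*\rho\|=O_P(V^{0.775+o(1)})$. With \eqref{eq:couple}, this gives
\[
\tr(M\hat K)=\zeta(\tilde\Pi M\sqrt\omega\,\hat h)+o_P(V),\qquad\zeta(u)=\xi\Big(\frac u{\sqrt{\omega v}}\Big)+\xi'\Big(\frac{\chi u}{\sqrt\omega}\Big).
\]
The difference $\hat h-h_q$ has squared norm $\bar o(V)$, and gauge $O_P(V/\lambda)$ for ${\rm conv}(\cH\cup\cC_q)$, with a constant free of $q$. By Lemma~\ref{lem:rv}(iv), replacing $\hat h$ by $h_q$ costs $\bar o(V)$.

By the Gaussian Poincar\'e inequality, $\zeta(\tilde\Pi M\sqrt\omega\,h_q)$ has variance $O(V+\dim S)=o(V^2)$. Its mean is
\[
\tr\{(\omega v)^{-1/2}\tilde\Pi M(\omega v_q)^{1/2}\bar K_q\}=\tr(\tilde\Pi M\bar K_q)+\bar o(V),
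\]
because multiplication by a function that is constant on cells commutes with $\bar K_q$. Next, \eqref{eq:dudley}, \eqref{eq:S} and Lemma~\ref{lem:rv}(ii) give
\[
\tr\{(I-\tilde\Pi)(\omega v_q)^{1/2}\bar K_q\}=E\xi((I-\tilde\Pi)\sqrt\omega\,h_q)=o(V).
\]
Since $(\omega_qv_q)^{1/2}\bar K_q\succeq c\bar K_q$, it follows that $\tr((I-\tilde\Pi)\bar K_q)=\bar o(V)$. By \eqref{eq:gentle} we may remove $\tilde\Pi$, so $\tr(M\hat K)=\tr(M\bar K_q)+\bar o(V)$.

By (i), the same holds for $E\tr(M\hat K)$. Maximizing over $M$ proves the first claim of (iii). The other two follow from (ii) and \eqref{eq:gentle}.
\end{proof}

Splines have large supports, but the projection on the selected ones is local in the following sense.

\begin{lemma}\label{lem:local}
If $b$ is continuous and $B={\rm diag}(b(A_i))$, then $\|HB-BH\|_\HS^2=o_P(V)$.
\end{lemma}
\begin{proof}
We have $\|H\|_\HS^2=O_P(V)$. Hence the claim is preserved by sums, products and uniform limits of bounded functions $b$. It suffices to take $b=1\{a_1>t_0\}$ with $0<t_0<1$.

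An active spline whose knot in $a_1$ exceeds $t_0$ is unchanged by multiplication with $b$. Any other active spline is a polynomial in $a_1$ on $\{a_1>t_0\}$. Let ${\cal P}_n$ be the span of the products of these other splines with $b$, and let $\Pi'$ be the projection on $T{\cal P}_n$. Both $T{\cal P}_n$ and its sum with the range of $H$ are invariant under $B$. So the projection $H'$ on the range of $(I-\Pi')H$ commutes with $B$. Also $\tr H'\leq\tr H$ and $\tr(HH')=\tr H-\tr(\Pi'H)$, whence
\[
\|H-H'\|_\HS^2\leq2\tr(\Pi'H).
\]
It remains to show that $\tr(\Pi'H)=o_P(V)$.

Write $a=(a_1,a')$. Let $\Pi''$ be the projection of $L^2$ on the functions $\sqrt\omega\,b\sum_{j\leq k}a_1^jz_j(a')$, with arbitrary $z_j\in L^2$. On each line parallel to the first axis, $\Pi''$ has a bounded kernel. Hence $\|\Pi''u\|^2\leq C\|u\|^2/q$ if $u$ is supported in one cell. By Lemma~\ref{lem:hat}(iii), $E\tr(\Pi''\hat K)=o(V)$. By the same lemma, it is now enough to prove that, uniformly in $u\in\sqrt\omega\,S$,
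\begin{equation}\label{eq:angle}
|\Pi'Uu|\leq C\|\Pi''u\|+o_P(1)\|u\| .
\end{equation}

We use the following uniform law of large numbers for the design. Over a union of $e^m$ classes, each bounded by one and of VC-subgraph dimension $O(m)$, the deviation $P_n-P_0$ is $O_P(\sqrt{m/n})$. With probability tending to one the active set has at most $V\log n$ elements, which leaves $\exp(V^{1+o(1)})$ possibilities. For a given active set, each class below is defined by boundedly many polynomial inequalities of bounded degree in its parameters. Its dimension is then at most a constant times the number of parameters \citep{gj95}. The uniform error is therefore at most $V^{-2+o(1)}$, or $V^{-1.725+o(1)}$ if an element of $S$ is also a parameter.

Let $p=b\sum_ja_1^jz_j(a')\in{\cal P}_n$ satisfy $|Tp|=1$. Let $h=u/\sqrt\omega$ with $\|u\|=1$, and put ${\cal E}=\{\max_j|z_j|>V^{0.8}\}$. On each line in $\cal E$ we have $|p|\geq cV^{0.8}$ on a set of length at least $c$. Markov's inequality and two uses of the uniform law give $P_n({\cal E})\leq CV^{-1.6}$. Hence
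\[
|P_nwhp1_{\cal E}|\leq C\|h\|_\infty P_n({\cal E})^{1/2}\leq V^{-0.025+o(1)} .
\]
Put $\bar p=p1_{{\cal E}^c}$, so that $|\bar p|\leq CV^{0.8}$. The uniform law gives $\|\bar p\|\leq C$ and $|(P_n-P_0)wh\bar p|\leq V^{-0.15+o(1)}$. By (A3), $P_0wh\bar p=\langle u,\sqrt\omega\,\bar p\rangle+o(1)$. Finally, $\sqrt\omega\,\bar p$ lies in the range of $\Pi''$, because $\cal E$ depends only on $a'$. Since $\langle Uu,Tp\rangle=P_nwhp$, this proves \eqref{eq:angle}.
\end{proof}

\subsection{The variance estimator}

\begin{lemma}\label{lem:var}
{\bf(i)} For $d\geq1$, $\ nP_nw\sigma_n^2=(1+\alpha/2)\bar V+o_P(V)$.

{\bf(ii)} For $d\geq2$ and $\epsilon>0$, the Lebesgue measure of
\[
\{a:|n\sigma_n^2(a)-(1+\alpha/2)v(a)\vartheta(a)V|>\epsilon V\}
\]
tends to zero in probability.
\end{lemma}
\begin{proof}
Put $\hat B={\rm diag}\big(w_i(Y_i-\bar Q_n^*(A_i,W_i))^2\big)$ and $B={\rm diag}((\omega v)(A_i))$. The definition of $\sigma_n^2$ gives
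\[
w_i\sigma_n^2(A_i)=(H\hat BH)_{ii}.
\]
The residual equals $se+\Delta-\hat h/\sqrt n$. By (D3) and Lemma~\ref{lem:fit}(i), its last two terms have empirical mean square $O_P(n^{-0.6})$. By \eqref{eq:S}, they change $P_nw^2(Y-\bar Q_n^*)^2h^2$ by $o_P(\|h\|^2)$, uniformly on $S$. The Gram matrix argument for (D1) then replaces $e^2$ by one. So (D1) gives $\|\Pi_n(\hat B-B)\Pi_n\|_{\rm op}=o_P(1)$.

Also $\|\hat B\|_{\rm op}\leq n^{o(1)}$ with probability tending to one, because $\max_i|e_i|\leq\log^2n$ and $\|f_n\|_\infty\leq\|f_n\|_\cR\leq n^{o(1)}$. With Lemma~\ref{lem:hat}(ii), we obtain
\begin{equation}\label{eq:B}
\|H(\hat B-B)H\|_{\tr}=o_P(V).
\end{equation}
Hence $nP_nw\sigma_n^2=\tr(BH)+o_P(V)=\tr(\omega v\hat K)+o_P(V)$. Lemma~\ref{lem:hat} and \eqref{eq:bardiag} now give (i).

Let $d\geq2$. Let $\Pi$ be the direct sum over cells of the rescaled projections $\Pi_\Gamma$, with penalties $\lambda_I$. Lemmas~\ref{lem:diag}(i) and~\ref{lem:hat}(iii) give $E\tr((I-\Pi)\hat K)=\bar o(V)$. So $E\|\hat K-\Pi\hat K\Pi\|_{\tr}=\bar o(V)$, by \eqref{eq:gentle}. By Lemma~\ref{lem:hat}, the compression of $\Pi\hat K\Pi$ to each cell satisfies the hypotheses of Lemma~\ref{lem:diag}(ii). Its diagonal therefore concentrates about its mean, which Lemma~\ref{lem:hat}(iii) and \eqref{eq:bardiag} identify. Thus
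\begin{equation}\label{eq:lev}
E\int|\hat K(a,a)-(1+\alpha/2)\vartheta(a)V|\,da=o(V).
\end{equation}
By Lemma~\ref{lem:local}, $\|HBH-BH\|_{\tr}\leq\|HB-BH\|_\HS\|H\|_\HS=o_P(V)$. Together with \eqref{eq:B} and Lemma~\ref{lem:hat}(iii), this gives $\|H\hat BH-BU\hat KU^*\|_{\tr}=o_P(V)$. Taking diagonals,
\[
P_n|n\sigma_n^2(A)-v(A)\hat K(A,A)|=o_P(V).
\]
For a given active set, the function inside the absolute value lies in a fixed linear space of dimension at most $V^{3.1+o(1)}=o(n)$. By the uniform law of large numbers, the set where it exceeds $\epsilon V$ has $P_0$-measure $o_P(1)$. By (A2) the same holds for Lebesgue measure, and \eqref{eq:lev} gives (ii).
\end{proof}

\section{Asymptotic coverage of the working-model interval}\label{sec:thm}

\subsection{Coverage theorem for the T-HAL-MLE}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, with $k\geq1$ and $d\geq2$. Let $\Phi$ be the standard normal distribution function, and put
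\[
\tau_n^2(a)=v(a)\vartheta(a)V(\sqrt n\lambda_n)/n=n^{-2k^*/(2k^*+1)+o(1)} .
\]

{\bf(i) Asymptotic normality.}
\[
\int\sup_t\big|P\{\psi_n(a)-\psi_0(a)\leq t\tau_n(a)\}-\Phi(t)\big|\,da\to0 .
\]

{\bf(ii) Limit of the variance estimator.} For every $\epsilon>0$,
\[
\int P\Big\{\Big|\frac{\sigma_n^2(a)}{\tau_n^2(a)}-\frac{2k+2}{2k+1}\Big|>\epsilon\Big\}\,da\to0 .
\]

{\bf(iii) Coverage.} For every $z>0$,
\[
\int\Big|P\big\{\psi_0(a)\in\psi_n(a)\pm z\sigma_n(a)\big\}-\Big\{2\Phi\Big(z\sqrt{\tfrac{2k+2}{2k+1}}\Big)-1\Big\}\Big|\,da\to0 .
\]
In particular, $\psi_n(a)\pm z\sqrt{(2k+1)/(2k+2)}\,\sigma_n(a)$ has limiting coverage $2\Phi(z)-1$.

For $d=1$, statement (i) is false.
\end{theorem}
\begin{proof}
With $Q_{W,n}$ the empirical distribution of $W$, we have
\begin{equation}\label{eq:err}
\sqrt n(\psi_n-\psi_0)=\hat h+\sqrt n(Q_{W,n}-Q_W)\bar Q_n-\sqrt n\,Q_W\Delta .
\end{equation}
By (A2) and (A3), the last two terms have norm $O_P(n^{o(1)})$, both in $L^2$ and in $L^2(P_n)$. Lemma~\ref{lem:fit}(ii) then gives $\|\sqrt n(\psi_n-\psi_0)-h_q\|^2=\bar o(V)$.

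By \eqref{eq:cell}, for $a\in I$ the standardized variable $h_q(a)$ has the law of $F_{\lambda_I}(0)/V(\lambda_I)^{1/2}$. Its variance is $v(a)\vartheta(a)V+\bar o(V)$, uniformly in $a$. Letting $n\to\infty$ and then $q\to\infty$, Theorem~\ref{thm:wn} gives (i).

Since $1+\alpha/2=(2k+2)/(2k+1)$, statement (ii) is Lemma~\ref{lem:var}(ii). Statement (iii) follows from (i) and (ii). These conclusions hold along every sequence of designs in events of probability tending to one, so they hold unconditionally.

For $d=1$, the laws of $F_\lambda(0)/\sqrt V$ are tight and have no normal limit point. They therefore stay at a positive bounded-Lipschitz distance from $N(0,1)$ as $\lambda\to0$. The same approximation by $h_q$ shows that (i) fails.
\end{proof}

{\bf Remark (on the exceptional points):} The theorem concerns the coverage at individual points, which is close to its limit outside a deterministic set of vanishing measure. Since $\bar Q_0$ may vary with $n$, it holds uniformly over $D^{(k)}_M$. Some exceptional set is unavoidable in such a statement. A bump in $a_1$ of width $b=n^{-1/(2k+1)}$ and height $cb^k$ lies in $D^{(k)}_M$ and, for small $c$, is nearly undetectable. Yet it moves $\psi_0(a)$ by much more than $\tau_n(a)$.

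\subsection{Variance calibration of the LASSO and relaxed LASSO targeting steps}

Write $\psi_{n,t}$, $\tilde\psi_{n,t}$ and $\sigma_{n,t}^2$ for the quantities computed with penalty $t\lambda_n$.

\begin{theorem}\label{thm:relaxed}
Suppose that Assumption~\ref{ass} holds, with $k\geq1$ and $d\geq1$.

{\bf(i) LASSO targeting step.}
\[
\frac{P_nw(\psi_n-\psi_0)^2}{P_nw\sigma_n^2}\to_p\frac{2k+1}{2k+2}.
\]

{\bf(ii) Relaxed LASSO targeting step.} For every fixed $c>1$,
\[
\frac{\int_1^cP_nw(\tilde\psi_{n,t}-\psi_0)^2\,dt}{\int_1^cP_nw\sigma_{n,t}^2\,dt}\to_p\frac{2k+3}{2k+1}.
\]
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:err} and Lemmas~\ref{lem:fit}(iii) and~\ref{lem:var}(i).

For (ii), add the index $t$ to $\mu$, $H$ and $\hat B$. Put $r_t=y-\mu_t$ and $R_t=\|\sqrt nf_{n,t}\|_\cR$. Both are continuous and piecewise linear in $t$. The relaxed fit is $H_ty$. The LASSO fit is homogeneous of degree one in $(y,t)$, so $H_ty+t\mu_t'=\mu_t$ for almost every $t$. Hence
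\[
z_t:=H_ty-\mu_t=H_tr_t=t\,r_t' .
\]
The optimality conditions give $\langle r_t,\mu_t\rangle=t\lambda R_t$ and $|\langle r_t,\mu^0\rangle|\leq t\lambda\sqrt nM=o(V)$. The minimum $\frac12|r_t|^2+t\lambda R_t$ has derivative $\lambda R_t$, so $\langle r_t,r_t'\rangle=-t\lambda R_t'$. Therefore
\[
\langle z_t,\mu_t\rangle=t\lambda R_t,\qquad|z_t|^2=\langle r_t,z_t\rangle=-t^2\lambda R_t' .
\]
Expanding the square yields the identity
\[
|H_ty-\mu^0|^2=|\mu_t-\mu^0|^2+2t\lambda R_t-t^2\lambda R_t'-2t\frac d{dt}\langle r_t,\mu^0\rangle .
\]
Integrate it over $[1,c]$, integrating the last two terms by parts. The last term contributes $o(V)$. By Lemma~\ref{lem:fit}, $|\mu_t-\mu^0|^2/\bar V\to_pt^{-\alpha}$ and $\lambda R_t/\bar V\to_p\frac\alpha2t^{-\alpha-1}$, and both are $O_P(1)$ uniformly in $t$. Thus
\[
\frac1{\bar V}\int_1^c|H_ty-\mu^0|^2dt\to_p\Big\{1+\alpha+\frac{\alpha(1+\alpha)}2\Big\}\int_1^ct^{-\alpha}dt=(1+\alpha)\Big(1+\frac\alpha2\Big)\int_1^ct^{-\alpha}dt .
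\]
By the analogue of \eqref{eq:err}, this is the limit of $n/\bar V$ times the numerator.

For the denominator, Lemma~\ref{lem:var}(i) gives $\tr(H_t\hat B_tH_t)/\bar V\to_p(1+\alpha/2)t^{-\alpha}$. By Lemma~\ref{lem:fit}(i), the operator norm bounds in its proof hold simultaneously for $t\in[1,c]$. So, with probability tending to one, for all such $t$,
\[
\tr(H_t\hat B_tH_t)\leq C\tr(\Pi_nH_t)+n^{o(1)}\tr((I-\Pi_n)H_t).
\]
Lemma~\ref{lem:hat} applies along every sequence $t_n\in[1,c]$. Hence, uniformly in $t$, the first term is $O(V)$ in $L^2$ and the second has mean $o(V)$. We may therefore integrate the limit over $t$. The ratio converges to $1+\alpha=(2k+3)/(2k+1)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Treating the LASSO-selected working model as fixed misstates the variance to first order, by a factor that depends only on the spline order.

\begin{table}[h]
\centering
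\caption{Limits given by Theorems~\ref{thm:main} and~\ref{thm:relaxed}.}
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$\\
\midrule
Coverage of the nominal $95\%$ LASSO interval, $d\geq2$ & $97.6\%$ & $96.8\%$ & $96.4\%$\\
Critical value giving $95\%$ coverage, $d\geq2$ & $1.70$ & $1.79$ & $1.83$\\
Mean squared error over estimated variance, LASSO & $3/4$ & $5/6$ & $7/8$\\
Mean squared error over estimated variance, relaxed & $5/3$ & $7/5$ & $9/7$\\
\bottomrule
\end{tabular}
\end{table}

The results have three practical consequences:
\begin{itemize}
\item For multivariate targets, the interval already in use is asymptotically valid around the undersmoothed LASSO fit. Exact coverage needs only a change of critical value.
\item Relaxation is not neutral. For $k=1$, averaged over nearby penalties, it multiplies the mean squared error by $20/9$ and leaves the working model unchanged.
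\item For a univariate DRC, the variance calibration still holds on average, but the estimation error is not asymptotically normal.
\end{itemize}

The analysis has limitations. It covers a deterministic undersmoothed penalty, a full grid of knots and initial estimators from an independent sample. The integration by parts needs continuous errors, so binary outcomes are excluded, and we have not treated $k=0$. We study the plug-in estimator, without the additional projection step in the simulations of \citet{rdlv26}.

For the relaxed estimator we have found the mean squared error but not the pointwise limit law. The relaxed fit is discontinuous in the data, so the proof of Theorem~\ref{thm:wn} does not apply to it. We conjecture that its studentized version tends to $N(0,\frac{2k+3}{2k+1})$ for $d\geq2$. For $k=1$ this would give a nominal $95\%$ interval a coverage of $87\%$.

\begin{thebibliography}{99}
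\bibitem[arXiv:2612.47023(2027)]{tvd27} Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
\bibitem[Bellec and Zhang(2021)]{bz21} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem[Birman and Solomjak(1967)]{bs67} M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sb.} 2, 1967.
\bibitem[Chatterjee(2009)]{ch09} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem[Chatterjee(2014)]{ch14} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem[Fang et al.(2021)]{fgs21} B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49, 2021.
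\bibitem[Garc\'ia Meixide et al.(2026)]{meixide26} C. Garc\'ia Meixide, M. Wang, A. Schuler and M.~J. van der Laan. Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.
\bibitem[Goldberg and Jerrum(1995)]{gj95} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem[Hou et al.(2026)]{hou26} Y. Hou, Z. Zhao, Y. Li and M.~J. van der Laan. HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.
\bibitem[Ki et al.(2024)]{kfg24} D. Ki, B. Fang and A. Guntuboyina. MARS via LASSO. \emph{Ann. Statist.} 52, 2024.
\bibitem[Lifshits and Podchishchailov(2024)]{lp24} M. Lifshits and A. Podchishchailov. Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
\bibitem[Lifshits and Setterqvist(2015)]{ls15} M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} 125, 2015.
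\bibitem[Mikkelsen and Hansen(2018)]{mh18} F.~R. Mikkelsen and N.~R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 2018.
\bibitem[Nourdin and Peccati(2009)]{np09} I. Nourdin and G. Peccati. Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem[Pollard(2002)]{pollard02} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem[Rodriguez et al.(2026)]{rdlv26} V. Rodriguez, K. Diaz-Ordaz, B. Lehmann and M.~J. van der Laan. Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.
\bibitem[Tibshirani and Taylor(2012)]{tt12} R.~J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 2012.
\bibitem[van der Laan(2023)]{vdl23} M.~J. van der Laan. Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354.
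\bibitem[Wahba(1983)]{wahba83} G. Wahba. Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. Roy. Statist. Soc. B} 45, 1983.
\bibitem[Zhang et al.(2025)]{zhang25} W. Zhang et al. Constructing confidence intervals for infinite-dimensional functional parameters by highly adaptive lasso. arXiv:2507.10511.
\bibitem[Zou et al.(2007)]{zht07} H. Zou, T. Hastie and R. Tibshirani. On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} 35, 2007.
\end{thebibliography}

\end{document}
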